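# Complete learning of linear acyclic causal models with latent confounders and arbitrary disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery in linear acyclic models with latent confounders and an unknown mixture of Gaussian and non-Gaussian disturbances. FCI allows latent confounders but ignores non-Gaussianity. RCD uses non-Gaussianity but requires it of every disturbance. The PC-LiNGAM and the algorithm of Cai, Gao and Hara [2] allow a mixture but no latent confounders, and [2] left the general case open.

We add two orientation rules to FCI and prove that the resulting algorithm is sound and complete under faithfulness. Both rules ask whether one regression residual contains a non-Gaussian disturbance that another lacks. Completeness refers to the whole observed distribution: every ancestral graph that the algorithm leaves possible is realized by a faithful linear model, possibly with correlated Gaussian disturbances, that has exactly this distribution. For independent disturbances, we determine which ancestral relationships are generically identifiable, for every latent structure and every choice of Gaussian disturbances. We also give a criterion for identifying total effects, nearly matching bounds on the number of tests, and a strongly consistent estimator.

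## 1. Introduction

Observational data carry two kinds of information about a linear causal model. The first is the set of vanishing partial correlations, from which the PC algorithm [20] recovers the Markov equivalence class of a causal DAG. The second is the shape of the distribution, from which LiNGAM [19] recovers the entire DAG when the disturbances are non-Gaussian.

An analyst rarely knows which disturbances are Gaussian. Hoyer et al. [9] showed that a model with an arbitrary mixture is identifiable up to its distribution-equivalence pattern (DEP). Cai, Gao and Hara [2] computed the DEP from the output of the PC algorithm in polynomial time. Both results assume that there are no latent confounders.

With latent confounders, FCI [20, 23] is complete for conditional independence relationships, and RCD [14] uses non-Gaussianity. Cai et al. [2] suggested combining the two so as to allow both Gaussian disturbances and latent confounders. This raises two questions: what is identifiable in such a model, and which tests are needed to identify it?

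This paper answers both questions under faithfulness, with no restriction on the latent variables. Consider adding one regressor to a linear regression. The new regressor may introduce a non-Gaussian disturbance into the residual, or it may remove one. The first event excludes an ancestral relationship, and the second establishes one. We prove that these two observations, together with FCI, exhaust what the distribution says about the ancestral graph.

As for FCI, completeness is relative to the faithfulness assumption. Stronger assumptions can give more for particular graphs, but we show that discarding parameter sets of measure zero does not help in general.

Section 2 reviews related methods. Section 3 presents the algorithm and the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

### 1.1. Terminologies and notations on graphs

Graphs have directed edges $a\to b$ and bidirected edges $a\leftrightarrow b$, and no directed cycles. Each end of an edge has a *mark*, which is a tail or an arrowhead. We write $a\ast\!\!\to b$ for an edge with an arrowhead at $b$, and use a circle for an undetermined mark. $Pa(v)$, $An(v)$ and $Adj(v)$ denote the parents, ancestors (including $v$) and neighbors of $v$.

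An interior vertex of a path or walk is a *collider* if both of its edges have arrowheads at it. A path is *connecting given* $T$ if its colliders lie in $An(T)$ and its non-colliders lie outside $T$. Such a path exists if and only if there is a *connecting walk*, whose colliders lie in $T$ and whose non-colliders lie outside $T$. If none exists, the endpoints are *separated* by $T$. A path $(a,b,c)$ is *unshielded* if $a$ and $c$ are nonadjacent.

A *maximal ancestral graph* (MAG) is a graph in which no bidirected edge joins a vertex to one of its ancestors, and every nonadjacent pair is separated by some set. Every graph with a set $O$ of observed vertices has a unique MAG on $O$ with the same separations and ancestral relationships within $O$ [16]. In a MAG, an edge between $a$ and $b$ has a tail at $a$ exactly when $a\in An(b)$. Two MAGs are *Markov equivalent* if they have the same separations.

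A path $(e,q_1,\dots,q_k,b,c)$ with $k\ge1$ is *discriminating* for $b$ if $e$ and $c$ are nonadjacent and every $q_i$ is both a collider and a parent of $c$.

## 2. Related studies

### 2.1. FCI

**Proposition 2.1 (Spirtes and Richardson [21]).** Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and $b$ has the same collider status on every path that is discriminating for $b$ in both.

In particular, Markov equivalence passes to induced subgraphs. FCI finds the adjacencies and separating sets, orients the unshielded colliders, and applies orientation rules. We use the following form of the rules, numbered as in [23]. A *chain* is a walk whose consecutive triples are all unshielded non-colliders.

- **R1.** If $a\ast\!\!\to b$ and $(a,b,c)$ is a chain, orient $b\to c$.
- **R2.** If $a\to b\ast\!\!\to c$ or $a\ast\!\!\to b\to c$, and $a\in Adj(c)$, orient $a\ast\!\!\to c$.
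- **R3.** If $a\ast\!\!\to b$, $c\ast\!\!\to b$, $(a,d,c)$ is a chain and $d\in Adj(b)$, orient $d\ast\!\!\to b$.
- **R4.** If $(e,q_1,\dots,q_k,b,c)$ is discriminating for $b$, orient $b\to c$ when $b$ is in the separating set of $e$ and $c$. Otherwise orient $q_k\leftrightarrow b\leftrightarrow c$.
- **R8.** If $a\to b\to c$ and $a\in Adj(c)$, orient $a\to c$.
- **R9.** If $a\ast\!\!\to c$ and there is a chain $(c,a,\dots,c)$, orient $a\to c$.
- **R10.** If $a\ast\!\!\to c$, $b\to c\leftarrow d$, and $a$ is interior to a chain from $b$ to $d$, orient $a\to c$.

Each conclusion holds in every MAG of the equivalence class that satisfies the premises. For R9 and R10, note that a chain leaving $a$ through a tail is directed from there on.

The original rules are special cases of these. They change only circles, R3 requires circles at $d$ on the edges to $a$ and $c$, and R9 and R10 use paths from $a$ that never run against an arrowhead. Rules R5–R7 concern selection bias and are not needed.

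**Proposition 2.2 (Zhang [23]).** Given the separations of a MAG, orient the unshielded colliders, exhaust the original rules R1–R4 in any order, and then exhaust R8–R10. The result shows exactly the marks shared by all Markov equivalent MAGs.

### 2.2. LiNGAM with latent confounders

When all disturbances are known to be non-Gaussian, overcomplete independent component analysis identifies the ancestral relationships [10, 17]. Dai et al. [7] recently characterized distributional equivalence in that setting. RCD [14], the FCI hybrid FRITL [3] and the method of Wang and Drton [22] also assume non-Gaussian disturbances. Chen and Chan [4] allow Gaussian confounders but assume that the disturbances of the observed variables are non-Gaussian.

### 2.3. PC-LiNGAM and ancestor finding

Without latent variables, the DEP represents the Markov equivalent DAGs that agree on every edge incident to a variable with a non-Gaussian disturbance [9]. Cai et al. [2] find it using Gaussianity tests and RCD's independence tests.

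Their rules do not survive confounding. Let $x_1=\ell+\epsilon_1$ and $x_2=\ell+\epsilon_2$, where only $\epsilon_2$ is non-Gaussian. Then $x_1$ is Gaussian, $x_2$ is not, and the residual of $x_2$ on $x_1$ is independent of $x_1$. Yet $x_1$ is not a cause of $x_2$.

### 2.4. Context variables

Our proofs attach an auxiliary parent to each variable with a non-Gaussian disturbance. Such vertices are familiar as indicators of contexts or interventions [11, 15], and FCI is complete given the knowledge that they are exogenous [1]. The graphical facts behind our two rules are those on minimal dependence and independence in [5].

Here the auxiliary variables are unobserved, their number is unknown, and we cannot condition on them. We also need alternative models that reproduce the entire distribution.

## 3. Proposed Algorithm

Let $G$ be a DAG on $O\cup L$, where $O$ is observed, $|O|=p$, and $L$ is latent. A **standard model** is

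$$x_v=\sum_{w\in Pa(v)}b_{vw}x_w+\epsilon_v,\qquad v\in O\cup L,$$

with independent centered disturbances of finite positive variance. Let $J$ be the set of vertices whose disturbances are non-Gaussian. We call these disturbances *sources*. We observe $X=(x_v)_{v\in O}$ and know neither $L$ nor $J$.

An **extended model** also allows the Gaussian disturbances to be jointly Gaussian with an arbitrary, possibly singular, covariance matrix. As in path analysis, two of them may be correlated only if $G$ has a bidirected edge between their vertices. The sources remain independent of each other and of the Gaussian disturbances, and $\mathrm{Cov}(X)$ must be nonsingular. Every standard model is an extended model. In both classes, $M$ denotes the MAG of $G$ on $O$.

For $T\subset O\setminus\{u\}$, let $r_{u|T}$ be the residual of the population regression of $x_u$ on $X_T$. Put

$$S(u|T)=\{j\in J:\ \epsilon_j\text{ has a nonzero coefficient in }r_{u|T}\}.$$

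Let $G^+$ be $G$ with a new vertex $f_j$ and an edge $f_j\to j$ for each $j\in J$.

**Definition 3.1.** A model is *faithful* if, for all $u\in O$ and $T\subset O\setminus\{u\}$:

1. for $v\in O\setminus(T\cup\{u\})$, $\mathrm{Cov}(r_{u|T},x_v)=0$ only if $T$ separates $u$ and $v$;
2. for $j\in J$, $j\notin S(u|T)$ only if $T$ separates $u$ and $f_j$ in $G^+$.

This is the usual prohibition of accidental cancellations, applied to the observed variables and the sources. The converse implications always hold, and a standard model is faithful for almost all coefficients (Lemma A.1).

### 3.1. Ancestor finding in the model containing latent confounders

A *comparison* asks whether $S(u|T)\subset S(u'|T')$. It does not require recovering the sources or matching them across regressions.

**Theorem 3.2.** The answer to a comparison is determined by the joint distribution of the two residuals.

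**Theorem 3.3.** In a faithful extended model, the following hold.

- **N1.** If $v\notin T\cup\{u\}$ and $S(u|T\cup\{v\})\not\subset S(u|T)$, then $v\notin An(T\cup\{u\})$.
- **N2.** If $S(u|T\setminus\{v\})\not\subset S(u|T)$ for every $v\in T$, then $T\subset An(u)$.

In N1, the regressor $x_v$ introduces a source. In N2, every regressor removes a source when it is added last.

### 3.2. Algorithm for finding the pattern

**Algorithm 1.**

1. Run FCI, using vanishing partial correlations as independences.
2. For every $u\in O$ and every $T\subset Adj(u)$:
   - For each $v\in Adj(u)\setminus T$ that satisfies the premise of N1, put an arrowhead at $v$ on every edge between $v$ and $T\cup\{u\}$.
   - If the premise of N2 holds, orient $v\to u$ for all $v\in T$.
3. Apply R1–R4 and R8–R10 until nothing changes, and return the resulting *pattern*.

Let $\mathcal C$ be the set of MAGs that are Markov equivalent to $M$ and carry all marks placed in step 2. Under faithfulness, $\mathcal C$ depends only on $(G,J)$. The next theorem is the main result.

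**Theorem 3.4.** Let $P$ be the distribution of $X$ in a faithful extended model. A MAG $M'$ is the MAG of some faithful extended model with distribution $P$ if and only if $M'\in\mathcal C$.

**Theorem 3.5.** Algorithm 1 outputs exactly the marks shared by all members of $\mathcal C$.

Thus every mark in the output is correct. For every remaining circle, there are two faithful models that disagree on that mark and have the same observed distribution.

The same class settles identifiability for independent disturbances. Call a property of MAGs *generically identifiable* for $(G,J)$ if the following holds for all disturbance distributions that are non-Gaussian exactly on $J$, and for almost all coefficients: every faithful standard model with the same distribution of $X$ has a MAG with that property.

**Theorem 3.6.** For every DAG $G$ and every $J$, a property is generically identifiable if and only if all members of $\mathcal C$ have it.

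More precisely, fix disturbance distributions such that each source is the sum of a nondegenerate Gaussian variable and an independent variable. For all sufficiently small coefficients that give a faithful model, every member of $\mathcal C$ is realized by a faithful standard model with the same distribution of $X$.

The pattern also describes a class of distribution-equivalent models, as the DEP does.

**Theorem 3.7.** There are graphs $G_{M'}$, $M'\in\mathcal C$, with a common set of sources, such that:

1. $G_{M'}$ has MAG $M'$.
2. The extended models on these graphs all generate the same family of distributions of $X$. This family contains every distribution generated by $(G,J)$.
3. Fix the source distributions and require nonsingular Gaussian covariance matrices. Let $M',M''\in\mathcal C$, and let $Z$ be any null set of parameters of $G_{M''}$. Almost every parameter of $G_{M'}$ gives the same distribution as some parameter of $G_{M''}$ outside $Z$.

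**Corollary 3.8.** Consider a faithful standard model.

1. If an observed variable has a non-Gaussian disturbance, Algorithm 1 finds every arrowhead at that variable, whatever the confounders are.
2. If $L=\emptyset$, the DAGs in $\mathcal C$ are exactly those represented by the DEP.

### 3.3. Total effects

For $M'\in\mathcal C$, regress each variable on its parents in $M'$ and collect the coefficients in a matrix $B'$. Let $\tau^{M'}_{uv}$ be the $(v,u)$ entry of $(I-B')^{-1}$.

For an edge $u\to c$ of $M'$, let $D$ consist of $u$ and the vertices joined to $u$ by bidirected paths inside $Pa(c)$. Extending [24], call the edge *visible* if some $w\in D$ satisfies one of the following:

- $e\ast\!\!\to w$ for some $e$ nonadjacent to $c$;
- $S(w|Pa(w))\not\subset S(c|Pa(c))$.

**Theorem 3.9.** Let $P$ be as in Theorem 3.4, and let $u\ne v$.

1. Suppose that in every member of $\mathcal C$, every directed path from $u$ to $v$ starts with a visible edge. Then in every faithful extended model with distribution $P$, the total effect of $x_u$ on $x_v$ equals $\tau^{M'}_{uv}$, for any $M'\in\mathcal C$.
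2. Otherwise, some $M'\in\mathcal C$ has an invisible edge $u\to c$ with $c\in An(v)$. If $\tau^{M'}_{cv}\ne0$, the total effect takes every real value among those models.

The condition in part 2 holds whenever $c=v$. It also holds for almost all parameters of the graphs in Theorem 3.7.

### 3.4. Complexity analysis

Let $d\ge1$ bound the degree of $M$. Step 1 can be done with $p^{O(d)}$ tests [6].

**Theorem 3.10.** Steps 2 and 3 use at most $pd2^d$ comparisons and $2^d p^{O(1)}$ further operations. If $d+1$ divides $p$, every deterministic algorithm that finds the pattern from comparisons and tests of vanishing partial correlations needs at least $p(2^d-1)/2$ comparisons in the worst case.

Hence, for these tests, the polynomial-time orientation step of [2] has no analogue on dense graphs with latent confounders.

### 3.5. Estimation from samples

**Theorem 3.11.** There is an estimator, based on an i.i.d. sample of $X$, with the following property. In every faithful extended model whose disturbances have a finite moment of some order greater than two, it almost surely equals the pattern for all large sample sizes. It needs no bound on the number of latent variables.

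This estimator is not designed to be fast. Under further assumptions, a comparison reduces to a rank condition of the type used in [18]. Suppose that $|J|\le m$ and that the sources have generic cumulants of order $2m+1$. Let $\kappa_i$ be the joint cumulant of $2m+1-i$ copies of a residual $Y$ and $i$ copies of a residual $Y'$. Put $H=(\kappa_{i+l})$ for $0\le i\le m+1$ and $0\le l\le m$.

The sources enter $(Y,Y')$ along lines in $\mathbb R^2$, and by the Vandermonde factorization the rank of $H$ is the number of these lines. Deleting the first row removes only the term of the line through $(1,0)$. So $Y$ contains a source absent from $Y'$ exactly when this deletion lowers the rank.

## 4. Examples

**Example 1.** Take the complete DAG with order $x_1,x_2,x_3,x_4$, and add a latent parent $\ell$ of $x_1,x_2,x_4$. Let $J=\{\ell,3\}$. FCI orients nothing.

The residual $r_{3|12}$ lacks the source $\ell$, while $r_{3|1}$ and $r_{3|2}$ contain it. So N2 gives $x_1\to x_3$ and $x_2\to x_3$. Likewise, $r_{4|123}$ lacks $\epsilon_3$, which appears if any regressor is dropped. So N2 orients all three edges into $x_4$, although $r_{4|123}$ is not independent of its regressors.

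Only the marks between $x_1$ and $x_2$ remain undetermined. The effect of $x_3$ on $x_4$ is identified, while that of $x_1$ on $x_4$ is unconstrained.

**Example 2.** Let $x_1\to x_2$ have a latent confounder, and let all three disturbances be non-Gaussian. All four residuals contain the confounder. They are therefore non-Gaussian and, by the Darmois–Skitovich theorem, pairwise dependent. The same is true when the edge is reversed.

Thus Gaussianity and independence tests of residuals cannot distinguish the two models, whereas N1 shows that $x_2$ is not a cause of $x_1$. Combining FCI with only the tests of [2, 14] cannot be complete.

## 5. Conclusion

Two rules about regression residuals extend FCI to a complete method for linear models with latent confounders and arbitrary disturbances of finite variance. The method reduces to FCI when all disturbances are Gaussian, and it recovers the DEP when attention is restricted to DAGs without latent variables.

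The results have three limits. First, additional assumptions can reveal more for particular graphs, for example through rank or Verma constraints. Second, within the standard class, particular distributions may identify more than the generic answer of Theorem 3.6. Third, a fast and powerful finite-sample test for comparisons remains to be developed.

## A. Appendix

### A.1. Some basic facts

In graphical arguments, we may replace each bidirected edge of $G$ by a latent common parent. Let $a_k\in\mathbb R^O$ be the vector of total effects of vertex $k$ on $X$, so that $X=\sum_k a_k\epsilon_k$.

**Lemma A.1.** Write $r_{u|T}=\alpha^\top X$.

1. If $T$ separates $u$ and $v$, then $\mathrm{Cov}(r_{u|T},x_v)=0$. If $T$ separates $u$ from a newly added parent $f$ of a vertex $k$, then $\alpha^\top a_k=0$.
2. For fixed disturbance distributions, a standard model is faithful for almost all coefficients.

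*Proof.* Separation implies a vanishing partial covariance when the disturbance covariance is nonsingular [13]. Add $t>0$ to every disturbance variance, and give $f$ variance $t$ and edge coefficient one. The partial covariance of $x_u$ and $f$ is then $t\,\alpha(t)^\top a_k$. Since $\mathrm{Cov}(X)$ is nonsingular, $\alpha(t)\to\alpha$ as $t\to0$. This proves part 1.

In a linear DAG model, the partial covariance of two vertices that are not separated is not identically zero [20]. Apply this to $G^+$, where the input from $f_j$ only increases the variance of $\epsilon_j$. Each quantity that faithfulness requires to be nonzero is therefore a nonzero rational function of the coefficients and variances. Rescaling the variables carries any positive variances to any others and preserves faithfulness. This proves part 2. ∎

**Lemma A.2.** Suppose that a nonsingular covariance matrix satisfies all vanishing partial correlations implied by a MAG. Then for $v\ne w$, the residuals $r_{v|Pa(v)}$ and $r_{w|Pa(w)}$ are uncorrelated unless $v\leftrightarrow w$.

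*Proof.* By [16, Theorem 8.14], the matrix comes from linear structural equations on the MAG, with errors correlated only along bidirected edges. No ancestor of $v$ has a bidirected edge to $v$. Hence the error of $v$ is uncorrelated with the parents of $v$, and it equals the regression residual. ∎

**Lemma A.3.** Add to a MAG new vertices whose only edges are directed into old vertices. The result is a MAG. Moreover, a new vertex $f$ is separated from each nonadjacent old vertex $v$ by $Pa(v)$.

*Proof.* Suppose that a path connects $f$ and $v$ given $Pa(v)$, and let $w\ne f$ be the vertex next to $v$. If $w\to v$, the path is blocked at $w$. Otherwise $w\notin An(v)$, so no descendant of $w$ can be a collider on the path. The path is then directed from $w$ all the way to $f$, which is impossible.

Two new vertices are separated by $\emptyset$. Two nonadjacent old vertices are separated by an old separating set together with all new vertices. ∎

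Put $F=\{f_j:j\in J\}$, and let $M^+$ be the MAG of $G^+$ on $O\cup F$. In $G^+$, the vertex $f_j$ is interior to no path and has no proper ancestor. Therefore:

> (∗) Adding vertices of $F$ to a conditioning set changes no separation in $G^+$ or $M^+$.

It follows that $M^+$ induces $M$ on $O$. Also, $f_j$ is separated by $\emptyset$ from every non-descendant. So $M^+$ consists of $M$ and edges $f_j\to v$ for $v$ in some set $K_j\subset O$.

For any MAG $M'$ on $O$, let $M'^+$ denote $M'$ together with these same edges. It is a MAG by Lemma A.3.

**Lemma A.4.** Let $u\notin K_j$. Suppose that $M^+$ contains a path $(f_j,q_1,\dots,q_k,v,u)$ with $k\ge0$ and $v\in O$, in which every $q_i$ is a collider and a parent of $u$. If $v\to u$, step 2 orients this edge. Otherwise, step 2 puts an arrowhead at $v$ on the edge to $u$ and, when $k\ge1$, on the edge to $q_k$.

*Proof.* By Lemma A.3 and (∗), $Pa_M(u)$ separates $f_j$ and $u$. Choose a minimal separating subset $T$ of it. By faithfulness, the premise of N2 holds for $(u,T)$.

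By induction on $i$, the set $T$ contains $q_i$, since otherwise $(f_j,q_1,\dots,q_i,u)$ would be connecting. If $v\to u$, the same argument gives $v\in T$, and N2 orients the edge.

Otherwise $v\notin An(u)$, so $v\notin T$ and $v$ is a collider on the given path. That path is connecting given $T\cup\{v\}$. Hence $j\in S(u|T\cup\{v\})\setminus S(u|T)$, and N1 places the arrowheads. ∎

### A.2. Proofs of Theorems in Section 3

**Proof of Theorem 3.2.** We use the classical finite-difference argument for linear structures [12, Chapter 10]. Write the two residuals as $(Y,Y')=\sum_l(\alpha_l,\beta_l)e_l$ with independent $e_l$. Drop the zero vectors and merge terms that lie on the same line.

Let $e$ be the variable attached to $(1,0)$, with $e=0$ if there is none. Count constants as Gaussian. By Cramér's theorem, $e$ is non-Gaussian exactly when $Y$ contains a source absent from $Y'$.

Take a second representation of the same distribution, with corresponding variable $e'$. Subtracting the logarithms of the characteristic functions near the origin gives

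$$\phi(s)+\sum_{l=1}^n\phi_l(\alpha_ls+\beta_lt)=0,\qquad \beta_l\ne0,$$

where $\phi$ is the difference of the log characteristic functions of $e$ and $e'$.

The difference operator with step $(h,-\alpha_lh/\beta_l)$ annihilates the $l$th term. Applying all $n$ operators shows that the $n$th differences of $\phi$ vanish near zero. Since $\phi$ is continuous, it is a polynomial there. If one of $e,e'$ is Gaussian, then so is the other by Marcinkiewicz's theorem. ∎

**Proof of Theorem 3.3.** For N1, some $f_j$ is separated from $u$ by $T$ but not by $T\cup\{v\}$. Separation by $T$ is equivalent to ordinary separation in the moral graph of $An(\{f_j,u\}\cup T)$. If $v$ belonged to this ancestral set, adding $v$ to $T$ would leave the moral graph unchanged and preserve the separation. Hence it does not.

For N2, fix $v\in T$. Some $f_j$ has a path to $u$ that is connecting given $T\setminus\{v\}$ but not given $T$. This path contains $v$, and all of its vertices lie in $An(\{f_j,u\}\cup (T\setminus\{v\}))$. Since $f_j$ has no proper ancestor, $v$ has a proper descendant in $T\cup\{u\}$. This holds for every $v\in T$, so acyclicity gives $T\subset An(u)$. ∎

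**Proof of Theorem 3.4.** We show that the following are equivalent:

- (a) $M'$ is the MAG of a faithful extended model with distribution $P$.
- (b) $M'\in\mathcal C$.
- (c) $M'^+$ is Markov equivalent to $M^+$.

*(a) ⇒ (b).* The two models have the same vanishing partial correlations, so $M'$ is Markov equivalent to $M$. By Theorem 3.2, they give the same answers to all comparisons. Theorem 3.3, applied to the second model, shows that $M'$ carries the marks of step 2.

*(b) ⇒ (c).* We check Proposition 2.1. The adjacencies agree. Unshielded triples and common discriminating paths inside $O$ agree because $M'$ is Markov equivalent to $M$. A vertex of $F$ is a non-collider in both graphs, and the middle vertex of a triple $(f_j,v,f_k)$ is a collider in both.

The remaining triples and discriminating paths start in $F$ and otherwise lie in $O$. By Lemma A.4, step 2 fixes their collider status. Both $M$ and $M'$ carry these marks.

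*(c) ⇒ (a).* Let $B'$ contain the coefficients of the regressions on the parents in $M'$. Write

$$r=(I-B')X=\sum_{j\in J}c_j\epsilon_j+\eta,\qquad c_j=(I-B')a_j. \tag{A.1}$$

Here $\eta$ is Gaussian and independent of the sources.

By (c), $M'^+$ also satisfies (∗). Hence, by Lemma A.3, $Pa_{M'}(v)$ separates $f_j$ from each $v\notin K_j$. This holds in $M'^+$ and therefore in $G^+$. By Lemma A.1, $c_j$ is supported on $K_j$.

Condition (c) also implies that $M'$ is Markov equivalent to $M$. By Lemma A.2, the off-diagonal entries of $\mathrm{Cov}(r)$ are supported on the bidirected edges of $M'$. Consequently

$$\mathrm{Cov}(\eta)=\mathrm{Cov}(r)-\sum_j\mathrm{Var}(\epsilon_j)c_jc_j^\top \tag{A.2}$$

has off-diagonal entries only on these edges and on pairs inside some $K_j$.

Define $G_{M'}$ by adding the following to $M'$ for each $j$:

- a latent vertex $\ell_j$ with disturbance $\epsilon_j$ and children $K_j$;
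- a bidirected edge between each pair in $K_j$ that has none.

Then (A.1) is an extended model on $G_{M'}$ that generates the same random vector $X$. This part of the argument did not use faithfulness.

Next, $G_{M'}^+$ and $M'^+$ have the same separations within $O\cup F$ given any $T\subset O$. In a connecting walk of $G_{M'}^+$, contract each edge $f_j\to\ell_j$ to the vertex $f_j$, and replace each added edge $v\leftrightarrow w$ inside $K_j$ by $v\leftarrow f_j\to w$. The marks at observed vertices do not change, so the result is connecting in $M'^+$. Conversely, in a connecting walk of $M'^+$, replace each interior $f_j$ by $\ell_j$ and each endpoint $f_j$ by $f_j\to\ell_j$.

Both graphs satisfy (∗), so the claim extends to conditioning sets that meet $F$. They also have the same ancestral relationships within $O\cup F$. Thus $G_{M'}^+$ has MAG $M'^+$, and $G_{M'}$ has MAG $M'$.

The new model has the same residuals, sources and separations as the original one, so it is faithful. Its directed edges within $O$ have nonzero coefficients, because these are partial regression coefficients of adjacent variables. ∎

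**Proof of Theorem 3.5.** Every mark placed by the algorithm holds throughout $\mathcal C$, by the definition of $\mathcal C$ and the soundness of the rules.

For the converse, give each $f_j$ in $M^+$ two new parents $g_j,g_j'$. Call the resulting MAG $M^{++}$. In any Markov equivalent MAG, $(g_j,f_j,g_j')$ is an unshielded collider, and $(g_j,f_j,v)$ is an unshielded non-collider for $v\in K_j$. Hence $f_j\to v$.

The restriction of such a MAG to $O$ therefore satisfies (c) and lies in $\mathcal C$. A mark shared by $\mathcal C$ is thus shared by the equivalence class of $M^{++}$, and FCI finds it by Proposition 2.2.

Run FCI on $M^{++}$, first using R1 to orient all edges $f_j\to v$. We show by induction that every mark it places on an edge inside $O$ is in the output of Algorithm 1. If all vertices of a step lie in $O$, this follows from steps 1 and 3. It remains to see which steps can involve other vertices.

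- In R2 and R8, the vertex $b$ receives an arrowhead from $a\in O$, so $b\in O$.
- In R3, the edges from $d$ to $a$ and $c$ have circles at $d$, so $a,c\in O$.
- In R9 and R10, the paths start in $O$ and cannot run against an arrowhead, so they stay in $O$.
- An unshielded collider, or an application of R1, may involve a triple $(f_j,v,u)$. Lemma A.4 with $k=0$ gives the same marks.
- In R4, the vertices $q_k,\dots,q_1$ successively receive arrowheads from vertices of $O$, so they lie in $O$. Only $e$ can lie outside $O$, and then $e\in F$. Lemma A.4 gives either $b\to c$ or both arrowheads at $b$. In the second case, R2 applied to $b\ast\!\!\to q_k\to c$ gives the arrowhead at $c$.

This completes the induction. ∎

**Proof of Theorem 3.6.** A property shared by $\mathcal C$ is generically identifiable by Lemma A.1 and Theorem 3.4. For the converse, it suffices to prove the second assertion.

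Write $\epsilon_j=\xi_j+\gamma_j$ with independent summands, where $\gamma_j$ is nondegenerate Gaussian. Then $\xi_j$ is non-Gaussian. For $M'\in\mathcal C$, rewrite (A.1) as

$$r=\sum_jc_j\xi_j+\eta',\qquad \eta'=\eta+\sum_jc_j\gamma_j.$$

The off-diagonal entries of $\Omega=\mathrm{Cov}(\eta')$ are still supported on the bidirected edges of $G_{M'}$.

Let the coefficients of $G$ tend to zero. Then $B'\to0$. The coordinate $\eta'_v$ tends in mean square to $\gamma_v$ if $v\in J$, and to $\epsilon_v$ otherwise. Hence $\Omega$ tends to a positive diagonal matrix, and it is strictly diagonally dominant for small coefficients.

Replace each edge $v\leftrightarrow w$ by an independent standard Gaussian latent parent with coefficients $\sqrt{|\Omega_{vw}|}$ and $\mathrm{sign}(\Omega_{vw})\sqrt{|\Omega_{vw}|}$. Give $v$ an independent Gaussian disturbance of variance

$$\Omega_{vv}-\sum_{w\ne v}|\Omega_{vw}|>0,$$

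and give $\ell_j$ the disturbance $\xi_j$. This is a standard model with the same distribution of $X$. It has the separations and source coefficients of the model on $G_{M'}$, so it is faithful and has MAG $M'$. Since $\mathcal C$ is finite, one neighborhood of zero works for all $M'$. ∎

**Proof of Theorem 3.7.** Use the graphs $G_{M'}$ constructed above. Part 1 was proved there. Formula (A.1) turns any model on $G$ into one on $G_{M'}$. Since $G_{M''}^+$ has MAG $M''^+$, the same construction turns any model on $G_{M''}$ into one on $G_{M'}$. This proves part 2.

For part 3, let $\Delta$ be the diagonal matrix of source variances, and put $A=(a_j)_{j\in J}$ and $C=(c_j)_{j\in J}$. The distribution of $X$ is determined by $(A,\mathrm{Cov}(X))$. Let $\pi_{M'}$ be the polynomial map from the parameters of $G_{M'}$ to this pair. Its domain is convex and open, and by (A.1) its image $\mathcal V$ does not depend on $M'$.

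Regression gives smooth coordinates $(B',C,\mathrm{Cov}(r))$ on $\mathcal V$. They range over all triples with the supports found above and with $\mathrm{Cov}(r)-C\Delta C^\top$ positive definite. So $\mathcal V$ is a manifold, and (A.2) gives a smooth right inverse of $\pi_{M'}$. Therefore $\pi_{M'}$ is a submersion at some point of every fiber. By analyticity, it is also a submersion almost everywhere.

Fubini's theorem, applied in submersion charts, shows that the points of $\mathcal V$ whose entire $\pi_{M''}$-fiber lies in $Z$ form a null set. The preimage of this set under $\pi_{M'}$ is null. ∎

**Proof of Corollary 3.8.** If $v\in J\cap O$ and $u\ast\!\!\to v$, then $v\notin S(u|\emptyset)$ and $v\in S(u|\{v\})$. So N1 applies.

If $L=\emptyset$, then $K_j=\{j\}$. For a DAG $M'$, condition (c) says that $M'^+$ and $G^+$ have the same adjacencies and unshielded colliders. Equivalently, $M'$ is Markov equivalent to $G$ and agrees with it on every edge incident to $J$. ∎

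**Proof of Theorem 3.9.** By faithfulness, $v\in K_j$ exactly when $j\in S(v|Pa_{M'}(v))$. Our notion of visibility is therefore that of [24] in $M'^+$. By Theorem 3.2, it is the same for every faithful model with distribution $P$ and MAG $M'$.

Recall that a path is *inducing* if its observed interior vertices are colliders and its colliders are ancestors of its endpoints. Adjacency in a MAG is equivalent to the existence of an inducing path. We use two facts from [24, Lemmas 9 and 10 and their proofs].

- If $u\in An(c)$ and an inducing path between them has an arrowhead at $u$, then $u\to c$ is invisible.
- Adding $u\leftrightarrow c$ alongside an invisible edge of a MAG changes no separation.

By the walk argument in the proof of Theorem 3.4, the second fact carries over to $G_{M'}^+$.

Take a model whose augmented graph has MAG $M'^+$, and add a new parent $f$ of $u$. If $f$ is adjacent to $c\ne u$ in the resulting MAG, the inducing path has $u$ as a collider. By the first fact, $u\to c$ is then an invisible edge. Lemmas A.1 and A.3, with (∗), show that $(I-B')a_u$ is supported on $u$ and such children $c$. Its entry at $u$ is one. Hence the total effect has the form

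$$(a_u)_v=\tau^{M'}_{uv}+\sum_{c:\ u\to c\text{ invisible}}\lambda_c\,\tau^{M'}_{cv}. \tag{A.3}$$

Under the hypothesis of part 1, the sum vanishes. It remains to show that $\tau^{M'}_{uv}$ does not depend on $M'$.

Markov equivalent MAGs are connected by single mark changes that preserve equivalence [25]. Applying this to the class of $M^{++}$, we need only consider $M_1,M_2\in\mathcal C$ that differ in one edge, with $a\to b$ in $M_1$ and $a\leftrightarrow b$ in $M_2$. The edge $a\to b$ is invisible by Proposition 2.1.

The model (A.1) on $G_{M_2}$ has total effect $\tau^{M_2}_{uv}$. It is also a model on $G_{M_1}$ with $a\leftrightarrow b$ added and with coefficient zero on $a\to b$. So (A.3) gives $\tau^{M_2}_{uv}=\tau^{M_1}_{uv}$. This proves part 1.

For part 2, take $r$ from (A.1) and $D$ from Section 3.3. Invisibility and ancestrality imply three properties:

- every parent of a vertex of $D$ is a parent of $c$;
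- every vertex outside $D$ with a bidirected edge to $D$ has one to $c$;
- every $K_j$ that meets $D$ contains $c$.

Let $\delta=\gamma^\top r$ be the residual of $r_u$ on $(r_w)_{w\in D\setminus\{u\}}$, so that $\gamma_u=1$ and $\gamma_c=0$. Replace $r_c$ by $r_c-\lambda\delta$. By the three properties, this gives a model for the same $X$ on $G_{M'}$ with $u\leftrightarrow c$ added. That model is faithful.

Its matrix of total effects is $(I-B')^{-1}(I+\lambda e_c\gamma^\top)$, where $e_c$ is the $c$th unit vector. The effect of $x_u$ on $x_v$ is $\tau^{M'}_{uv}+\lambda\tau^{M'}_{cv}$, which takes every real value. Finally, $\tau^{M'}_{cv}$ is a nonzero polynomial in the coordinates $B'$ of $\mathcal V$, which gives the remark after the theorem. ∎

**Proof of Theorem 3.10.** For each $u$, there are at most $d2^{d-1}$ pairs $(T,T\cup\{v\})$ of subsets of $Adj(u)$. Each pair is compared in both directions. Chains and discriminating paths can be found by breadth-first search, so step 3 takes polynomial time.

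For the lower bound, divide $O$ into independent blocks of size $d+1$. Let each block be a complete DAG with Gaussian disturbances and one non-Gaussian latent parent of all its vertices. Choose faithful coefficients. Every residual contains exactly the source of its own block, and the pattern consists of circles.

Fix a vertex $u$ and a nonempty set $T$ of other vertices in its block. Reorder that block as $T$, then $u$, then the rest, and delete the edge from the latent vertex to $u$. The vanishing partial correlations do not change.

In this block, the source is separated from $u$ exactly when the regressors from the block are $T$. It is never separated from the other vertices. So only one class of residuals changes its source set. The pattern does change, because N2 orients the edges from $T$ to $u$.

An algorithm run on the first model must therefore examine each of the $p(2^d-1)$ classes of residuals. One comparison examines at most two. ∎

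**Proof of Theorem 3.11.** We follow the topological approach of Dembo and Peres [8]. Write $X=\sum_{j=1}^m a_j\xi_j+W$, where the $\xi_j$ are independent, standardized and non-Gaussian, and $W$ is an independent centered Gaussian vector.

A *table* specifies which of the finitely many quantities $\mathrm{Cov}(r_{u|T},x_v)$ and $\mathrm{Cov}(r_{u|T},\xi_j)$ vanish. It determines the answer to every test in Algorithm 1.

For each $m$, each table and each integer $k\ge1$, consider the distributions that have a representation satisfying these conditions:

- The entries of the $a_j$ and of $\mathrm{Cov}(W)$ are at most $k$ in absolute value, and $\mathrm{Cov}(X)\succeq I/k$.
- Each $\xi_j$ has $E|\xi_j|^{2+1/k}\le k$ and Lévy distance at least $1/k$ from $N(0,1)$.
- The quantities listed as zero vanish, and the others are at least $1/k$ in absolute value.

The moment bound gives tightness and uniform integrability of $\xi_j^2$. So this set of distributions is a continuous image of a compact set, and it is weakly compact. Enumerate these sets as $\mathcal K_1,\mathcal K_2,\dots$. The true distribution $P$ belongs to at least one of them. By Theorem 3.2, the table of any set containing $P$ gives the correct answers.

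Choose a convergence-determining sequence of continuous functions with $|g_i|\le1$, and put $\rho(Q,Q')=\sum_i2^{-i}|Qg_i-Q'g_i|$. Let $P_n$ be the empirical distribution. Hoeffding's inequality for $i\le n$ and the Borel–Cantelli lemma give $\rho(P_n,P)\le n^{-1/4}$ for all large $n$, almost surely.

Select the first $i$ with $\rho(P_n,\mathcal K_i)\le n^{-1/4}$ and run Algorithm 1 on its table. If there is no such $i$, or if the marks conflict, return an arbitrary pattern.

Let $i_0$ be the first index with $P\in\mathcal K_{i_0}$. The finitely many earlier sets are compact and do not contain $P$, so they have positive distance from it. Almost surely, the selected index therefore equals $i_0$ for all large $n$. ∎
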